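\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}

\title{\textbf{Spoils to the Victors:\\ Outcome-Contingent Rewards in Tullock Team Contests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two teams compete for a majority of $2N+1$ simultaneous Tullock battles with a common power $r\le1$ and arbitrary player costs. Each manager commits to a division of her team's victory fund that may depend in any way on the results of all battles. Effort outcomes are defined through a vanishing effort floor. The contracting game has a sharp threshold at $r=1/N$. Below it, a pure equilibrium exists however players coordinate, and all equilibria give the same team-winning probability, which solves one scalar equation. Only battle winners are paid. At the battle probabilities determined by that equation, opposing players expect the same share of their funds conditional on victory, proportional to closeness times pivotality. Above the threshold, every team-winning probability in $[0,1]$ arises in equilibrium, whatever the budgets and costs.
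\end{abstract}

\section{Introduction}

A team's prize is usually paid after everyone has seen who delivered. A federation that has promised a championship bonus knows which players won their matches. A consortium that has secured a contract knows which units outscored their counterparts. A manager who announces a sharing rule in advance can therefore tie each member's share to those results, and so can her rival.

A best-of-three contest shows what this changes. If shares are fixed, a player gains from winning her match only when the other two matches are split, and the same event governs her opponent's gain. Now let each team divide its prize among the players who won. A player is then paid for winning even when her teammates secure the majority without her. This extra incentive is large on a team that expects to win and small on a team that expects to lose. Expectations about the contest feed back into every battle, and it is no longer clear that the managers' game has a determinate solution.

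Kuang, Lu and Zhu (2026) solve the game with fixed shares. They find that rival managers choose the same shares, proportional to each battle's \emph{salience}, and they leave outcome-contingent sharing open. We study that problem with no restriction on how pay depends on battle results. There are $2N+1$ simultaneous Tullock battles with a common power $r\le1$. Budgets and player costs are arbitrary. Because some contracts leave a player without a best reply, we define effort outcomes as limits of equilibria with a vanishing minimum effort.

The answer depends on whether $r$ is below or above $1/N$. If $r<1/N$, there is a number $V$ such that one manager has a contract guaranteeing victory with probability $V$ and the other has a contract guaranteeing $1-V$. These guarantees hold against every rival contract and every effort outcome. Equilibrium contracts pay only battle winners, so fixed shares are never used. Alignment nevertheless survives in expectation. Under the guaranteeing contracts, on both teams,
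\[
 \text{expected share given victory}\ \propto\ \text{closeness}\times\text{pivotality}.
\]
One monotone scalar equation determines $V$, the battle probabilities and the expected shares. The same conclusions hold at $r=1/N$ for an explicit interval of budget ratios. If $r>1/N$, by contrast, every team-winning probability is an equilibrium outcome.

The threshold has a simple source. A team expected to win each battle with a small probability $p$ collects its fund with probability of order $p^{N+1}$. Sustaining $p$ against confident opponents requires expected pay of order $p^{1+1/r}$. When $N+1>1+1/r$, the fund shrinks faster than the pay required, and pessimism confirms itself.

The difficult part is the guarantee. A deviating manager controls exponentially many payments, her deviation changes the incentives of her rival's players, and the ensuing effort game may have several equilibria. Concavity in one's own allocation, which drives the fixed-share analysis, is not available. We instead construct a contract from a flow on the set of result profiles. The flow carries the distribution of results given victory to their distribution given defeat, and each player is paid according to how often it reverses her battle. Along each arc, the arithmetic--geometric mean inequality bounds what the rival must pay. These bounds add up to a lower bound that is affine in the rival's winning probability and exceeds her expected fund whenever she does better than in equilibrium.

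The contest is that of Fu, Lu and Pan (2015), in which team and battle prizes are exogenous. Feng, Jiao, Kuang and Lu (2024) let a single organizer design the teams' prizes. Relative to Kuang, Lu and Zhu (2026), we enlarge the contract space but narrow the technology, since they allow discriminatory power to vary across battles. We use their notions of alignment and salience, but not their log-concavity theorem.

The closest work in contract theory is Goel and Hann-Caruthers (2024). They study one principal with a fixed budget and agents with independent tasks, and show that optimal contracts give the whole budget to successful agents. Our Lemma~\ref{lem:budget} is a two-team version of their device of converting first-order conditions into expected payments and summing. The underlying feasibility constraints are of the kind studied by Border (1991). Here the budget is paid only on collective success and every agent faces an agent of a competing principal. Multiplicity of effort equilibria within one team is the subject of Winter (2004) and Halac, Lipnowski and Rappoport (2021).

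Section~\ref{sec:model} describes the game and Section~\ref{sec:eq} solves it. Section~\ref{sec:disc} examines the assumptions and comparative statics, and Section~\ref{sec:end} lists open questions. The remaining proofs are in the Appendix.

\section{Model}\label{sec:model}

Teams $A$ and $B$ meet in battles $t\in\cN=\{1,\dots,n\}$, where $n=2N+1$ and $N\ge1$. Victory requires $m=N+1$ battles. In battle $t$, team $i$ is represented by a risk-neutral player $i(t)$ with marginal effort cost $c_{it}>0$. Each player fights one battle. Manager $i$ maximizes her team's probability of victory and has a fund $W_i>0$ that is paid out only on victory. Write $k=W_B/W_A$ and $\rho_t=c_{Bt}/c_{At}$.

A \emph{contract} $v_i$ specifies a payment $v_{it}(U)\ge0$ to each player for each set $U\subseteq\cN$ of battles that team $i$ might win, subject to
\[
 \sum_t v_{it}(U)=W_i\,\mathbf 1\{|U|\ge m\}.
\]
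It has \emph{fixed shares} if $v_{it}(U)$ is the same for all $|U|\ge m$. It is \emph{winners-only} if $v_{it}(U)=0$ whenever $t\notin U$. The managers announce contracts simultaneously. All players observe both contracts and then choose efforts simultaneously. A player's payoff is her payment less $c_{it}e_{it}$.

\subsection{Contest Technology}

Given efforts, battles are independent, and $A$ wins battle $t$ with probability
\[
 p_t=\frac{e_{At}^r}{e_{At}^r+e_{Bt}^r},\qquad r\in(0,1],
\]
with $p_t=1/2$ if both efforts are zero. Put $q_t=1-p_t$, $u_t=p_t/q_t$, and
\[
 \gamma=1+1/r,\qquad\text{so that}\qquad r\le 1/N\iff\gamma\ge m .
\]
For $p=(p_t)$, let $P(p)$ and $Q(p)=1-P(p)$ be the winning probabilities of teams $A$ and $B$. The \emph{pivotality} $\theta_t(p)=\partial P/\partial p_t$ is the probability that the other $2N$ battles split evenly.

\subsection{Preliminaries}

Define the \emph{stake} of player $i(t)$ and her expected pay as a battle winner by
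\begin{align*}
 s_{it}(p)&=\E_p[v_{it}\mid i\text{ wins }t]-\E_p[v_{it}\mid i\text{ loses }t],\\
 y_{it}(p)&=\E_p[v_{it}\mathbf 1\{i\text{ wins }t\}].
\end{align*}
Both are polynomials in $p$, and $s_{it}$ does not involve $p_t$. Since payments are nonnegative,
\begin{equation}\label{eq:account}
 p_ts_{At}\le y_{At},\qquad q_ts_{Bt}\le y_{Bt},\qquad
 \sum_ty_{At}\le W_AP,\qquad \sum_ty_{Bt}\le W_BQ,
\end{equation}
with equality for winners-only contracts.

A player with a positive stake has no best reply to zero effort. This difficulty is already present under fixed shares. We handle it by requiring all efforts to be at least $\varepsilon>0$ and letting $\varepsilon$ vanish.

\begin{lemma}\label{lem:floor}
For any contracts and any floor $\varepsilon>0$, the effort game has an equilibrium, and all its equilibria are pure. They are the solutions of
\begin{equation}\label{eq:foc}
 c_{it}e_{it}=\max\{c_{it}\varepsilon,\ r\,p_tq_t\,s_{it}(p)\}\qquad\text{for all }i,t.
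\end{equation}
\end{lemma}

\begin{definition}
An \emph{outcome} of $(v_A,v_B)$ is a limit of equilibrium vectors $p$ along a sequence of floors tending to zero. A \emph{selection} assigns one outcome to each pair of contracts. An \emph{equilibrium} is a selection together with a pure Nash equilibrium of the constant-sum game it induces between the managers.
\end{definition}

Every pair of contracts has an outcome, by compactness. The definition discards no pure equilibrium of the effort game without a floor. In such an equilibrium, each battle has either two positive efforts, or two zero efforts and nonpositive stakes. Raising the zero efforts to a small $\varepsilon$ solves \eqref{eq:foc} with the same $p$.

The next lemma states what team $A$ must pay to obtain odds $u_t$.

\begin{lemma}\label{lem:budget}
Let $v_B$ be winners-only and let $v_A$ be arbitrary. In every effort equilibrium with floor $\varepsilon$,
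\[
 \frac{u_t^\gamma}{\rho_t}\,y_{Bt}(p)\le y_{At}(p)+\frac{2c_{At}}{r}\,\varepsilon\qquad\text{for all }t.
\]
\end{lemma}

\section{Equilibrium Characterization}\label{sec:eq}

We first derive a candidate outcome by imposing alignment of expected pay. We then state the results and reduce the main one to a single inequality, which is proved last.

\subsection{Alignment of Expected Rewards}

For $p\in(0,1)^n$, define salience, its share, and its normalized total:
\[
 S_t=p_tq_t\theta_t,\qquad \sigma_t(p)=\frac{S_t}{\sum_\tau S_\tau},\qquad G(p)=\frac{\sum_t S_t}{PQ}.
\]
We omit from salience the discriminatory power, which is common to all battles. The number $G$ is the elasticity of the team odds $P/Q$ when all battle odds rise in the same proportion.

\begin{lemma}\label{lem:G}
For every $p\in(0,1)^n$, $1<G(p)<m$.
\end{lemma}

Suppose both contracts are winners-only and the floor is slack. Then \eqref{eq:account} and \eqref{eq:foc} give $y_{At}/y_{Bt}=u_t^\gamma/\rho_t$. Alignment means that this ratio equals one number $\lambda$ in all battles. Accordingly, let $p^\lambda$ be the profile with odds
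\begin{equation}\label{eq:odds}
 u_t=(\rho_t\lambda)^{1/\gamma}.
\end{equation}
Total expected pay is $W_AP$ on one side and $W_BQ$ on the other, so $\lambda$ must solve
\begin{equation}\label{eq:scalar}
 \Psi(\lambda)=1,\qquad\text{where}\quad \Psi(\lambda)=k\lambda\,\frac{Q(p^\lambda)}{P(p^\lambda)}.
\end{equation}
Define
\[
 \overline k=\sum_{|U|=m}\prod_{t\in U}\rho_t^{1/\gamma},\qquad
 \underline k=\Bigl(\sum_{|U|=m}\prod_{t\in U}\rho_t^{-1/\gamma}\Bigr)^{-1}.
\]

\begin{assumption}\label{ass}
Either $r<1/N$, or $r=1/N$ and $\underline k<k<\overline k$.
\end{assumption}

\begin{proposition}\label{prop:root}
If $r\le1/N$, then $\Psi$ is strictly increasing. Under Assumption~\ref{ass}, equation \eqref{eq:scalar} has a unique solution $\lambda^*$.
\end{proposition}

\begin{proof}
We have $d\log\Psi/d\log\lambda=1-G(p^\lambda)/\gamma$, which is positive by Lemma~\ref{lem:G}. Also $\Psi(\lambda)\sim(k/\overline k)\lambda^{1-m/\gamma}$ as $\lambda\to0$, and $\Psi(\lambda)\sim(k/\underline k)\lambda^{1-m/\gamma}$ as $\lambda\to\infty$. Under Assumption~\ref{ass}, the first limit is below one and the second is above one.
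\end{proof}

Write $p^*=p^{\lambda^*}$, $V=P(p^*)$ and $\sigma_t^*=\sigma_t(p^*)$.

\subsection{Main Results}

\begin{theorem}[Value and alignment]\label{thm:main}
Under Assumption~\ref{ass}, there are winners-only contracts $v_A^*$ and $v_B^*$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $v_A$, every outcome $p$ of $(v_A,v_B^*)$ has $P(p)\le V$. For every $v_B$, every outcome $p$ of $(v_A^*,v_B)$ has $P(p)\ge V$. In both cases equality requires $p=p^*$.
\item[(ii)] The pair $(v_A^*,v_B^*)$ is an equilibrium under every selection. Its only outcome is $p^*$, which also arises from a Nash equilibrium of the effort game without a floor.
\item[(iii)] In every equilibrium, $A$ wins with probability $V$, both contracts are winners-only, and
\[
 \E_{p^*}[v_{it}\mid\text{team $i$ wins}]=W_i\,\sigma_t^*\qquad\text{for all }i,t.
\]
\end{enumerate}
If all $\rho_t$ are equal, each $v_i^*$ can be taken to split the fund equally among battle winners.
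\end{theorem}

Part (iii) pins down expected shares at $p^*$. It does not assert that payments are unique profile by profile. Since part (i) covers every rival contract, allowing managers to randomize does not change the value.

\begin{theorem}[Indeterminacy]\label{thm:folk}
Let $1/N<r\le1$, with arbitrary budgets and costs. Every $p\in(0,1)^n$ is the outcome of some equilibrium, and so are $(0,\dots,0)$ and $(1,\dots,1)$. Hence every number in $[0,1]$ is an equilibrium winning probability for team $A$.
\end{theorem}

Remark~\ref{rem:edge} treats the only case left, in which $r=1/N$ and $k\notin(\underline k,\overline k)$.

For three lottery battles ($N=r=1$), the solution is explicit. Let $E_1,E_2,E_3$ be the elementary symmetric polynomials in $\sqrt{\rho_1},\sqrt{\rho_2},\sqrt{\rho_3}$. Equation \eqref{eq:scalar} is then linear in $\sqrt\lambda$, and
\[
 u_t^*=\sqrt{\rho_t}\ \frac{E_2-k}{kE_1-E_3}\qquad\text{for }E_3/E_1<k<E_2 .
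\]
With equal costs this gives $p_t^*=(3-k)/(2+2k)$ for $1/3<k<3$. A team with twice its rival's fund wins with probability $25/27$, compared with $20/27$ under fixed shares. Table~\ref{tab} revisits the numerical example of Kuang, Lu and Zhu (2026). Battle 1 matches equally able players with equal team funds, yet $A$ now wins it more than three times in four.

\begin{table}[ht]
\centering
\caption{Three lottery battles with $k=1$ and $\rho=(1,4,2)$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
Contracts & Battle probabilities & Expected shares & $A$ wins\\
\hline
Fixed shares & $(0.500,\,0.800,\,0.667)$ & $(0.344,\,0.275,\,0.382)$ & $0.733$\\
Unrestricted & $(0.768,\,0.869,\,0.824)$ & $(0.365,\,0.292,\,0.344)$ & $0.916$\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on the following result, established in Section~\ref{sec:det}. A \emph{sharing rule} is a contract with a unit fund.

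\begin{theorem}[Deterrence inequality]\label{thm:det}
Let $\gamma\ge m$ and fix $p^0\in(0,1)^n$. Let $P^0,Q^0,G,u_t^0$ denote values at $p^0$. Team $B$ has a winners-only sharing rule $b$ with the following properties.
\begin{enumerate}
\item[(a)] $\E_{p^0}[b_t]=Q^0\sigma_t(p^0)$ for all $t$.
\item[(b)] For every $p\in(0,1)^n$, with $x_t=u_t/u_t^0$,
\[
 \Delta(p):=\frac1{Q^0}\sum_t x_t^\gamma\,\E_p[b_t]-\frac{P(p)}{P^0}
 -\Bigl(\frac\gamma G-1\Bigr)\frac{P(p)-P^0}{P^0Q^0}\ \ge\ 0 .
\]
\item[(c)] If $\Delta$ tends to zero along a sequence converging to some $p\in[0,1]^n$ with $0<P(p)<1$, then $p=p^0$.
\end{enumerate}
If all $p_t^0$ are equal, $b$ is the equal split among battle winners.
\end{theorem}

\paragraph{Guarantees.}
Fix $\lambda>0$, apply Theorem~\ref{thm:det} at $p^0=p^\lambda$, and let $B$ offer $W_Bb$. Take any $v_A$ and any effort equilibrium $p$ with floor $\varepsilon$. By \eqref{eq:odds}, $u_t^\gamma/\rho_t=\lambda x_t^\gamma$. Summing Lemma~\ref{lem:budget} over $t$ and using \eqref{eq:account} gives
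\[
 \lambda W_B\sum_t x_t^\gamma\,\E_p[b_t]\le W_AP(p)+C\varepsilon,\qquad C=\frac2r\sum_tc_{At}.
\]
After division by $W_AP^0$, this reads
\begin{equation}\label{eq:key}
 \Psi(\lambda)\left[\frac{P(p)}{P^0}+\Bigl(\frac\gamma G-1\Bigr)\frac{P(p)-P^0}{P^0Q^0}+\Delta(p)\right]
 \le\frac{P(p)}{P^0}+\frac{C\varepsilon}{W_AP^0}.
\end{equation}
Let $v_B^*$ be the contract obtained at $\lambda=\lambda^*$. Then \eqref{eq:key} becomes
\[
 \Bigl(\frac\gamma G-1\Bigr)\frac{P(p)-V}{V(1-V)}+\Delta(p)\le\frac{C\varepsilon}{W_AV}.
\]
Here $\gamma>G$ by Lemma~\ref{lem:G}, and $\Delta\ge0$. Letting $\varepsilon\to0$ shows that every outcome has $P\le V$. If an outcome has $P=V$, then $\Delta\to0$ along the sequence defining it, so it equals $p^*$ by (c).

Interchanging the teams inverts $u_t,\rho_t,k$ and $\lambda$, and preserves \eqref{eq:odds}, \eqref{eq:scalar} and the saliences. The same argument therefore produces $v_A^*$. This proves (i). The last sentence of Theorem~\ref{thm:main} follows from the last sentence of Theorem~\ref{thm:det}.

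\paragraph{Existence.}
By (i), every outcome of $(v_A^*,v_B^*)$ equals $p^*$, and no deviation is profitable under any selection. By (a), $y_{At}(p^*)=W_AV\sigma_t^*$ and $y_{Bt}(p^*)=W_B(1-V)\sigma_t^*$. Their ratio is $\lambda^*$ by \eqref{eq:scalar}. The positive efforts $e_{it}=rp_t^*q_t^*s_{it}(p^*)/c_{it}$ thus satisfy
\[
 e_{At}/e_{Bt}=\rho_t\lambda^*/u_t^*=(u_t^*)^{1/r}.
\]
They generate $p^*$ and meet every player's first-order condition. Payoffs are concave in own effort, so they form a Nash equilibrium without a floor. This proves (ii).

\paragraph{Uniqueness.}
Let $(v_A,v_B)$ be an equilibrium under some selection. Each manager could switch to her contract from (i), so $A$ wins with probability $V$. Manager $B$ does not gain by switching to $v_B^*$, so the selected outcome of $(v_A,v_B^*)$ has $P\ge V$. By (i), that outcome is $p^*$. Passing to the limit in Lemma~\ref{lem:budget} shows that, under $v_A$,
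\[
 y_{At}(p^*)\ge\lambda^*W_B(1-V)\sigma_t^*=W_AV\sigma_t^*\qquad\text{for all }t.
\]
The right sides add up to $W_AV$, the entire expected payment under $v_A$. Each inequality is therefore an equality, and battle losers receive nothing in expectation. Every result profile has positive probability under $p^*$, so $v_A$ is winners-only and has the stated expected shares. The argument for $v_B$ is symmetric. \qed

\begin{remark}\label{rem:edge}
Let $r=1/N$ and $k\ge\overline k$. The proof of Proposition~\ref{prop:root} gives $\Psi(\lambda)>1$ for all $\lambda$. By \eqref{eq:key}, manager $B$ can hold $A$ to $P(p^\lambda)$ for any $\lambda>0$, and hence below any positive number. In any equilibrium, $B$ therefore wins with probability one. If $k\le\underline k$, the same is true of $A$.
\end{remark}

\subsection{Proof of the Deterrence Inequality}\label{sec:det}

In this subsection $U$ denotes the set of battles won by $B$. Under $p^0$, let $\mu_B$ be its distribution given that $B$ wins the contest, and $\mu_A$ its distribution given that $A$ wins. The covariance between the events $\{t\in U\}$ and $\{|U|\ge m\}$ is $p^0_tq^0_t\theta_t(p^0)$. Consequently,
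\begin{equation}\label{eq:gap}
 \mu_B(t\in U)-\mu_A(t\in U)=G\,\sigma_t(p^0),\qquad \E_{\mu_B}|U|-\E_{\mu_A}|U|=G.
\end{equation}
Turning $\mu_B$ into $\mu_A$ thus requires deleting $G$ battles on average. The next lemma does this with at most $m$ deletions per step, while assigning to each winning set exactly its proportional share of all deletions.

\begin{lemma}[Balanced flow]\label{lem:flow}
There are numbers $f(U,U')\ge0$, indexed by pairs $U'\subset U$ with $|U|\ge m$ and $1\le|U\setminus U'|\le m$, such that
\begin{align}
 \sum_{U'}|U\setminus U'|\,f(U,U')&=G\,\mu_B(U)&&\text{whenever }|U|\ge m,\label{eq:cap}\\
 \sum_{U,U'}f(U,U')\,[h(U')-h(U)]&=\E_{\mu_A}h-\E_{\mu_B}h&&\text{for every }h:2^{\cN}\to\mathbb R.\label{eq:div}
\end{align}
Moreover, $f(U,U\setminus\{t\})>0$ whenever $|U|=m$ and $t\in U$. If all $p^0_t$ are equal, $f$ is invariant under relabeling the battles.
\end{lemma}

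The Appendix constructs $f$. For $|U|\ge m$, set
\begin{equation}\label{eq:contract}
 b_t(U)=\frac1{G\,\mu_B(U)}\sum_{U':\,t\in U\setminus U'}f(U,U'),
\end{equation}
and set $b_t(U)=0$ otherwise. This rule is winners-only, and its shares add up to one by \eqref{eq:cap}. When $f$ is invariant under relabeling, it is the equal split.

\paragraph{Expected shares.}
Take $h(U)=-\mathbf 1\{t\in U\}$ in \eqref{eq:div}. Together with \eqref{eq:gap}, this gives $\E_{\mu_B}b_t=\sigma_t(p^0)$, which is (a).

\paragraph{The inequality.}
Let $L(U)=\Pr_p(U)/\Pr_{p^0}(U)$. Then
\[
 \E_{\mu_A}L=\frac{P(p)}{P^0},\qquad \E_{\mu_B}L=\frac{Q(p)}{Q^0},\qquad
 L(U')=L(U)\prod_{t\in U\setminus U'}x_t\quad(U'\subset U).
\]
Let $D$ be a set of at most $\gamma$ battles. Apply the arithmetic--geometric mean inequality with weight $1/\gamma$ on each $x_t^\gamma$, $t\in D$, and the remaining weight on the number $1$. This yields
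\begin{equation}\label{eq:amgm}
 \sum_{t\in D}x_t^\gamma\ \ge\ |D|+\gamma\Bigl(\prod_{t\in D}x_t-1\Bigr).
\end{equation}
Since $\gamma\ge m$, we may take $D=U\setminus U'$ on every arc of the flow. Hence
\begin{align*}
 \frac1{Q^0}\sum_tx_t^\gamma\,\E_p[b_t]
 &=\frac1G\sum_{U,U'}f(U,U')\,L(U)\sum_{t\in U\setminus U'}x_t^\gamma\\
 &\ge\frac1G\sum_{U,U'}f(U,U')\Bigl(|U\setminus U'|\,L(U)+\gamma\,[L(U')-L(U)]\Bigr)\\
 &=\frac{Q(p)}{Q^0}+\frac\gamma G\Bigl(\frac{P(p)}{P^0}-\frac{Q(p)}{Q^0}\Bigr),
\end{align*}
where the last line uses \eqref{eq:cap} and \eqref{eq:div}. Because $P/P^0-Q/Q^0=(P-P^0)/(P^0Q^0)$, this is (b).

\paragraph{The equality case.}
Let $\psi(x)=x^\gamma-1-\gamma(x-1)$ be the slack in \eqref{eq:amgm} for a single battle. The quantity $\Delta$ is the total slack in the preceding display. Keeping only single deletions from sets of size $m$, we find a constant $c>0$, independent of $p$, with
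\[
 \Delta(p)\ge c\,L(U)\,\psi(x_t)\qquad\text{whenever }|U|=m\text{ and }t\in U.
\]
Since $\gamma>1$, both $\psi(x)$ and $\psi(x)/x$ are bounded away from zero on $(0,\infty)$ outside any neighborhood of $1$.

Consider a sequence as in (c). At its limit, the possible values of $|U|$ form an interval of integers, and both teams can win. Some set $U$ of size $m$ therefore has positive probability, so $L(U)$ has a positive limit. It follows that $x_t\to1$ for every $t\in U$. For $\tau\notin U$, replace one $t\in U$ by $\tau$. The new set has likelihood ratio $L(U)x_t/x_\tau$, so $\psi(x_\tau)/x_\tau\to0$ and $x_\tau\to1$. This proves (c) and completes the proof of Theorem~\ref{thm:det}. \qed

\section{Discussion}\label{sec:disc}

\subsection{The Roles of the Assumptions}

The bound $r\le1/N$ enters the proof twice. It allows \eqref{eq:amgm} on every arc, and it makes $\gamma/G-1$ positive. Theorem~\ref{thm:folk} shows that it cannot be relaxed for any budgets or costs.

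Linear costs and unbiased battles are normalizations within the power class. A multiplicative bias is a change in one player's unit of effort and is absorbed in $\rho_t$. If costs are $c_{it}e^\kappa$ with a common $\kappa\ge1$, measuring effort by $e^\kappa$ replaces $r$ with $r/\kappa$. In both cases the floor is imposed in the new units. The guarantees also hold against a rival who may withhold part of her fund, because they use only the inequalities in \eqref{eq:account}.

The common power is a real restriction. With powers $r_t$, the natural analogue of our formula makes expected shares proportional to $S_t\,r_t/(1+r_t)$, and a winners-only contract may be unable to deliver them. Take three battles with the same $p_t$, close to one. Given that $B$ wins, each of its players is a battle winner with probability close to $2/3$, which caps her expected share. The analogue exceeds this cap when $r_1$ is much larger than $r_2$ and $r_3$. We make no claim about equilibrium in that case.

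\subsection{Comparative Statics}

Under fixed shares, the equilibrium odds in battle $t$ are $(\rho_t/k)^r$ and do not depend on the other battles (Kuang, Lu and Zhu, 2026). Outcome-contingent pay links the battles.

\begin{proposition}\label{prop:cs}
Let Assumption~\ref{ass} hold and write $G^*=G(p^*)$.
\begin{enumerate}
\item[(i)] The value satisfies
\[
 d\log\frac V{1-V}=\frac{G^*}{\gamma-G^*}\Bigl(\sum_t\sigma_t^*\,d\log\rho_t-d\log k\Bigr).
\]
\item[(ii)] Lowering one player's cost strictly raises every teammate's probability of winning her own battle under $p^*$.
\item[(iii)] If $\rho_t=\rho>k$ for all $t$, then $V$ strictly exceeds $A$'s equilibrium winning probability under fixed shares.
\end{enumerate}
\end{proposition}

With fixed shares, the coefficient corresponding to (i) is $G/(\gamma-1)$, evaluated at that game's equilibrium. For given battle probabilities, the coefficient $G/(\gamma-G)$ is larger. A stronger team is more likely to collect its fund, so its promises are worth more, and this makes it stronger still.

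\subsection{Implications and Applications}

Under Assumption~\ref{ass}, alignment concerns averages. Realized bonuses of opposing players need not match, and battle losers receive nothing. The relevant comparison is between their mean shares over the contests their teams win. The contract \eqref{eq:contract} can also be used with an indivisible reward, such as a promotion, by reading $b_t(U)$ as the probability of receiving it.

The threshold matters for an organizer who decides which contracts to permit. For a given $r\le1$, the fixed-share game has a unique pure equilibrium with any odd number of battles. Once performance-based sharing is allowed, a series with $N>1/r$ can be won by either team purely because its players are expected to win.

\section{Concluding Remarks}\label{sec:end}

For simultaneous Tullock battles with a common power, alignment and the salience rule extend to unrestricted sharing contracts when $r<1/N$, in terms of expected pay. When $1/N<r\le1$, equilibrium places no restriction on the winning probability.

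Several questions remain. One is whether the contracting game has a value when powers differ across battles. Another is the sequential game, in which players see earlier results before choosing effort. A third is whether a refinement based on learning or private information selects among the equilibria of Theorem~\ref{thm:folk}.

\appendix
\section{Proofs for Section~\ref{sec:model}}

\subsection*{Proof of Lemma~\ref{lem:floor}}

Fix the other players' strategies, possibly mixed. Results in different battles remain independent. Up to a constant, a player's payoff is therefore her stake times her probability of winning her battle, less her cost. On $[\varepsilon,\infty)$, this is strictly concave in her effort if the stake is positive and strictly decreasing otherwise. Her best reply is unique and at most $\varepsilon+W_i/c_{it}$, so all equilibria are pure. Best replies to pure profiles are continuous, and Brouwer's theorem gives existence. The derivative of her battle probability in her own effort is $rp_tq_t/e_{it}$, so \eqref{eq:foc} is necessary and sufficient for optimality. \qed

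\subsection*{Proof of Lemma~\ref{lem:budget}}

By \eqref{eq:foc} and the equality case of \eqref{eq:account}, $c_{Bt}e_{Bt}\ge rp_ty_{Bt}$. Since $e_{At}=u_t^{1/r}e_{Bt}$,
\[
 \frac{u_t^\gamma}{\rho_t}\,y_{Bt}\le\frac{c_{At}e_{At}}{rq_t}.
\]
If $e_{At}>\varepsilon$, the right side equals $p_ts_{At}\le y_{At}$. If $e_{At}=\varepsilon$, then $q_t\ge1/2$ and the right side is at most $2c_{At}\varepsilon/r$. \qed

\section{Proofs for Section~\ref{sec:eq}}

\subsection*{Proofs of Lemmas~\ref{lem:G} and~\ref{lem:flow}}

Fix $p^0\in(0,1)^n$ and let $\pi_j$ be the probability that $B$ wins exactly $j$ battles. Up to a constant factor, $\pi_j$ is the $j$th elementary symmetric polynomial in $\phi_t=q_t^0/p_t^0$. By Newton's inequalities,
\begin{equation}\label{eq:newton}
 \pi_{j+1}/\pi_j\text{ is strictly decreasing in }j\in\{0,\dots,n-1\}.
\end{equation}
Let $I$ and $J$ have the distributions of $|U|$ under $\mu_A$ and $\mu_B$. Thus $0\le I\le N$ and $m\le J\le n$, and $\E J-\E I=G$ by \eqref{eq:gap}. We first build a flow on sizes and then lift it to sets.

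\subsubsection*{Step 1: A coupling with short jumps}

For $a,l\in\{0,\dots,N\}$, put $\alpha_l=\Pr(I=l)$ and $\beta_a=\Pr(J=m+a)$. The ratio $R_a=\beta_a/\alpha_a$ is proportional to $\pi_{m+a}/\pi_a$, so it is strictly decreasing by \eqref{eq:newton}. Define
\[
 K(a,l)=\begin{cases}
 \beta_a\alpha_l-\beta_l\alpha_a,& l>a,\\
 \beta_a\sum_{j\le a}\alpha_j+\alpha_a\sum_{j>a}\beta_j,& l=a,\\
 0,& l<a.
 \end{cases}
\]
All entries with $l\ge a$ are positive. Summing gives $\sum_lK(a,l)=\beta_a$ and $\sum_aK(a,l)=\alpha_l$. We may therefore couple $I$ and $J$ by $\Pr(J=m+a,\,I=l)=K(a,l)$.

Under this coupling $1\le J-I\le m$. The value $1$ has probability $K(0,N)>0$, and the value $m$ has probability at least $K(0,0)>0$. Since $m\ge2$, this proves Lemma~\ref{lem:G}.

We need two further facts. First,
\[
 \E[J-I\mid J=m+a]=m-\sum_{l>a}(l-a)\,\alpha_l\Bigl(1-\frac{R_l}{R_a}\Bigr).
\]
As $a$ increases, each summand falls or drops out. Hence
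\begin{equation}\label{eq:mono}
 \E[J-I\mid J=j]\text{ is nondecreasing in }j.
\end{equation}
Second, let $m\le j<n$, and put $\pi_l=0$ for $l>n$. By \eqref{eq:newton}, $\pi_{j+d}/\pi_{N+d}$ is nonincreasing in $d\in\{1,\dots,m\}$. The distribution of $J-j$ given $J>j$ therefore lies below that of $J-N$ in the likelihood-ratio order. Since $I\le N$,
\begin{equation}\label{eq:mrl}
 \E[J-j\mid J>j]\le\E[J-N]\le G.
\end{equation}

\subsubsection*{Step 2: Balancing by intermediate stops}

We now break the jump from $J$ to $I$ into pieces. Let $\xi_m,\dots,\xi_{n-1}$ be Bernoulli variables, independent of one another and of $(I,J)$, with means $\chi_j$ to be chosen. Call $j\in\{m,\dots,n\}$ a \emph{stop} if $j=J$, or if $j<J$ and $\xi_j=1$. On the event $J\ge j$, let $I_j$ be the highest stop strictly below $j$, or $I$ if there is none. For $j'\ge j$, put $D_j(j')=\E[J-I_j\mid J=j']$. This depends only on $\chi_m,\dots,\chi_{j-1}$, and
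\begin{equation}\label{eq:rec}
 D_{j+1}(j')=(1-\chi_j)D_j(j')+\chi_j\,(j'-j)\qquad(j'>j).
\end{equation}

We choose the means successively so that, for every $j\in\{m,\dots,n\}$,
\begin{equation}\label{eq:inv}
 D_j\text{ is nondecreasing}\qquad\text{and}\qquad\E[D_j(J)\mid J\ge j]=G.
\end{equation}
For $j=m$ we have $I_m=I$, so \eqref{eq:inv} follows from \eqref{eq:mono}. Suppose it holds at some $j<n$. Monotonicity gives $\E[D_j(J)\mid J>j]\ge G$, while \eqref{eq:mrl} gives $\E[J-j\mid J>j]\le G$. By \eqref{eq:rec}, some $\chi_j\in[0,1]$ makes $\E[D_{j+1}(J)\mid J>j]=G$. The function $D_{j+1}$ is a convex combination of nondecreasing functions. This completes the induction.

Define $F(j,l)=\Pr(j\text{ is a stop and }I_j=l)$. Because $I\le I_j<j\le J$, it vanishes unless $j\ge m$ and $1\le j-l\le m$. Also $F(m,N)\ge K(0,N)>0$. The stops form a descending path from $J$ to $I$, so telescoping gives, for every function $H$,
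\begin{equation}\label{eq:Fdiv}
 \sum_{j,l}F(j,l)\,[H(l)-H(j)]=\E H(I)-\E H(J).
\end{equation}
On the event $J\ge j$, the lengths of the jumps that start at stops $j'\ge j$ add up to $J-I_j$. By \eqref{eq:inv},
\[
 \sum_{j'\ge j}\sum_l(j'-l)F(j',l)=G\Pr(J\ge j).
\]
Taking differences in $j$ yields
\begin{equation}\label{eq:Fcap}
 \sum_l(j-l)F(j,l)=G\Pr(J=j).
\end{equation}

\subsubsection*{Step 3: From sizes to sets}

Let $\nu_j$ be the distribution of $U$ given $|U|=j$, so that $\nu_j(U)$ is proportional to $\phi^U=\prod_{t\in U}\phi_t$. These distributions are known to increase stochastically in $j$. The fact goes back to Efron (1965), and Broman, van de Brug, Kager and Meester (2012) give an explicit coupling. We include the short argument because we need full support.

Draw $X\sim\nu_{j-1}$ and $Y\sim\nu_j$ independently, and then draw $t$ uniformly from $Y\setminus X$. The triple $(X,Y,t)$ has probability proportional to $\phi^X\phi^Y/(j-|X\cap Y|)$. The involution
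\[
 (X,Y,t)\longmapsto(Y\setminus\{t\},\,X\cup\{t\},\,t)
\]
preserves this probability. Hence $X\cup\{t\}\sim\nu_j$. Every pair $(X,X\cup\{t\})$ has positive probability, as one sees by taking $Y=X\cup\{t\}$. Using these couplings as transition rules gives a random chain $U_0\subset U_1\subset\dots\subset U_n$ with $U_j\sim\nu_j$.

For $|U|=j$ and $|U'|=l$, define
\[
 f(U,U')=F(j,l)\,\Pr(U_j=U,\ U_l=U').
\]
We have $\mu_B(U)=\Pr(J=|U|)\,\nu_{|U|}(U)$ and $\mu_A(U)=\Pr(I=|U|)\,\nu_{|U|}(U)$. Thus \eqref{eq:Fcap} gives \eqref{eq:cap}, and \eqref{eq:Fdiv} with $H(j)=\E_{\nu_j}h$ gives \eqref{eq:div}. Positivity on single deletions from sets of size $m$ follows from $F(m,N)>0$ and full support. If all $\phi_t$ are equal, the construction treats battles symmetrically. \qed

\subsection*{Proof of Theorem~\ref{thm:folk}}

Here $\gamma<m$ and $N\ge2$. Say that $v_i$ \emph{rewards sweeps} if $v_{it}(\cN)>v_{it}(\cN\setminus\{t\})$ for every $t$.

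\subsubsection*{Step 1: Self-confirming defeat}

Suppose $v_B$ rewards sweeps. We show that $(0,\dots,0)$ is an outcome of $(v_A,v_B)$ for every $v_A$. All of $B$'s stakes are positive at $p=(0,\dots,0)$, so they are bounded away from zero on some cube $[0,\eta]^n$ with $0<\eta<1/2$. On this cube define the continuous map
\[
 \Phi_t(p)=\left(\frac{c_{Bt}\,\varepsilon\,q_t^{1/r-1}}{r\,s_{Bt}(p)}\right)^{1/\gamma}.
\]
There is a constant $C'$ with $0<\Phi_t\le C'\varepsilon^{1/\gamma}$. For small $\varepsilon$, the map sends the cube into itself and has a fixed point $p$.

Set $e_{At}=\varepsilon$ and $e_{Bt}=\varepsilon(q_t/p_t)^{1/r}>\varepsilon$. These efforts generate $p$, and the fixed-point equation is \eqref{eq:foc} for team $B$. For team $A$, \eqref{eq:account} gives
\[
 rp_tq_ts_{At}(p)\le W_AP(p)\le W_A\binom nm\bigl(C'\varepsilon^{1/\gamma}\bigr)^m.
\]
Because $m>\gamma$, this is less than $c_{At}\varepsilon$ for small $\varepsilon$. So \eqref{eq:foc} holds for $A$ as well, and $p\to(0,\dots,0)$ as $\varepsilon\to0$. Symmetrically, if $v_A$ rewards sweeps, then $(1,\dots,1)$ is an outcome against every $v_B$.

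\subsubsection*{Step 2: Producing a given profile}

Fix $p\in(0,1)^n$ and a team $i$. The stake vector $(s_{it}(p))_t$ is linear in the contract. Let $\mathcal C$ be the convex set of contracts with $v_{it}(\cN)=v_{it}(\cN\setminus\{t\})$ for all $t$.

The fixed-share contract that gives everything to player $t$ lies in $\mathcal C$. Its stake vector is $W_i\theta_t$ times the $t$th unit vector. Next, consider the contract that splits the fund equally among the $N$ battle losers after exactly $m$ wins, and equally among all $n$ players after more than $m$ wins. It lies in $\mathcal C$ because $n-1>m$. A player's own result affects her pay only if her teammates win exactly $m$ battles, and then winning changes it by $W_i(1/n-1/N)<0$. All stakes under this contract are therefore negative.

The convex hull of these $n+1$ stake vectors contains a neighborhood of the origin. Let $v^+$ be the equal split among battle winners, with stake vector $s^+$. For any sufficiently small vector $s$ and sufficiently small $\delta>0$, some $v'\in\mathcal C$ has stake vector $(s-\delta s^+)/(1-\delta)$. The contract $(1-\delta)v'+\delta v^+$ then rewards sweeps and has stake vector $s$.

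For small $z>0$, we may thus choose contracts $v_A,v_B$ that reward sweeps and satisfy $s_{Bt}(p)=z$ and $s_{At}(p)=z\,u_t^{1/r}/\rho_t$. The positive efforts $e_{it}=rp_tq_ts_{it}(p)/c_{it}$ generate $p$ and solve \eqref{eq:foc} for all small floors. Hence $p$ is an outcome of $(v_A,v_B)$.

\subsubsection*{Step 3: The selection}

At $(v_A,v_B)$, select $p$, $(0,\dots,0)$ or $(1,\dots,1)$, as desired. After any deviation by $A$ alone, select $(0,\dots,0)$. After any deviation by $B$ alone, select $(1,\dots,1)$. Select arbitrarily elsewhere. Steps 1 and 2 show that these choices are available. A deviating manager wins with probability zero, so we have an equilibrium. \qed

\section{Proofs for Section~\ref{sec:disc}}

\subsection*{Proof of Proposition~\ref{prop:cs}}

Since $1-G^*/\gamma>0$, the solution of \eqref{eq:scalar} is differentiable in $(\rho,k)$. Put $\ell=\log(V/(1-V))$. Then \eqref{eq:scalar} gives $\log\lambda^*=\ell-\log k$, and \eqref{eq:odds} gives
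\[
 \gamma\,d\log u_t^*=d\log\rho_t+d\ell-d\log k .
\]
Substituting into $d\ell=G^*\sum_t\sigma_t^*\,d\log u_t^*$ proves (i). An increase in any $\rho_t$ raises $\ell$ and hence every $u_\tau^*$. This proves (ii) for team $A$, and team $B$ is symmetric.

For (iii), the fixed-share odds are $u=(\rho/k)^r>1$ in every battle. These are the odds of $p^\lambda$ at $\lambda=u/k$, where $\Psi(\lambda)=uQ/P$. When all battles have the same odds, $P/Q$ equals one at odds one and has elasticity $G>1$. Hence $P/Q>u$ and $\Psi(u/k)<1$. By Proposition~\ref{prop:root}, $\lambda^*>u/k$, so $u_t^*>u$ for every $t$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Border, K.~C. (1991). Implementation of reduced form auctions: A geometric approach. \emph{Econometrica} 59, 1175--1187.
\item Broman, E., T.~van de Brug, W.~Kager and R.~Meester (2012). Stochastic domination and weak convergence of conditioned Bernoulli random vectors. \emph{ALEA, Latin American Journal of Probability and Mathematical Statistics} 9.
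\item Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics} 36, 272--279.
\item Feng, X., Q.~Jiao, Z.~Kuang and J.~Lu (2024). Optimal prize design in team contests with pairwise battles. \emph{Journal of Economic Theory} 215, 105765.
\item Fu, Q., J.~Lu and Y.~Pan (2015). Team contests with multiple pairwise battles. \emph{American Economic Review} 105, 2120--2140.
\item Goel, S. and W.~Hann-Caruthers (2024). Luce contracts. arXiv:2402.15890. Also circulated as ``Multi-agent contract design with a budget.''
\item Halac, M., E.~Lipnowski and D.~Rappoport (2021). Rank uncertainty in organizations. \emph{American Economic Review} 111, 757--786.
\item Kuang, Z., J.~Lu and Y.~Zhu (2026). Dividing the spoils: Strategic prize allocation in team contests. arXiv:2605.25349. Revised in December 2026 as ``Strategic prize allocation in team contests with pairwise battles: Equilibrium and optimal design.''
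\item Winter, E. (2004). Incentives and discrimination. \emph{American Economic Review} 94, 764--773.
\end{list}

\end{document}
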